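\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Probabilistic entailment and quasi conjunction under coherence: A direct proof from the betting scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of the theorem of Gilio and Sanfilippo which characterizes, by five equivalent assertions, p-entailment from a finite p-consistent family of conditional events. One of the equivalences says that such a family p-entails $E|H$ if and only if $H$ implies $E$, or the quasi conjunction of some nonempty subfamily implies $E|H$ in the sense of Goodman and Nguyen. The proof starts from the betting definition of coherence and rests on one expression for the random gain. It needs no convex duality, no algorithm for checking coherence, no extension theorem and no construction of probability distributions, and it allows arbitrary logical dependencies among the events. By the same method we recover the QAND rule, an alternative theorem and, when it exists, the greatest subfamily whose quasi conjunction implies $E|H$.
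\end{abstract}
\end{frontmatter}

\section{Introduction}

In the probabilistic approach to default reasoning, due to Adams (\cite{Adams66,Adams75}), a conditional is p-entailed by a set of premises when its probability can be forced arbitrarily close to $1$ by making the premises probable enough. The coherence principle of de Finetti gives a setting for this notion in which conditioning events may have probability zero (see, e.g., \cite{BGLS02,CS02,Gilio02}). In that setting Gilio and Sanfilippo (\cite[Thm 6]{GS13}) characterized p-entailment from a finite p-consistent family by means of quasi conjunction and of the inclusion relation of Goodman and Nguyen (\cite{GN88}). Their theorem gives a probabilistic meaning to the entailment of conditional objects of Dubois and Prade (\cite{DP94}). It is still quoted in its original form (see, e.g., \cite[Thm 2]{GOPS23}), beside later characterizations based on conditional random quantities (\cite[Thm 18]{GS19}).

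The proof in \cite{GS13} draws on several earlier results. The required subfamily is found by a recursive algorithm for checking coherence, which rests on the description of coherence by convex hulls. The converse goes through the QAND rule, which is obtained from exact probability bounds for quasi conjunction (\cite{GS10}), first under logical independence and then in general. The proof also relies on the existence of coherent extensions, on monotonicity with respect to inclusion and on transitivity of p-entailment. Another route is to combine the classical theory of Adams with its transfer to coherent assessments (\cite{BGLS02}). There one has to arrange the premises in layers and to build distributions whose weights have different orders of magnitude.

We show that none of these tools is needed. Call a family a \emph{conflict} if some member is false whenever some member is not void. When all probabilities equal $1$, the random gain vanishes unless some member is false; so the family involved in a Dutch book is already a conflict. Conversely, unit stakes on a conflict show that the numbers $1-p_i$ add up to at least $1$. The five equivalences follow from these two remarks.

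The contribution is the proof; the statements are known. The logical test for p-consistency, the device of negating the conclusion and the bound by a sum of uncertainties go back to Adams (\cite{Adams66,Adams75}). Coherence of the assessment $(1,\ldots,1)$ was related to p-consistency in \cite[Thm 8]{Gilio02} and \cite[Thm 4.5]{BGLS02}, and to a logical condition on subfamilies by Coletti, Scozzafava and Vantaggi (\cite{CSV02}, see also \cite{CS02}; for unconditional events see \cite{DES09}). Our first remark is the betting counterpart of an observation in \cite{GS13}, where a single constituent is shown to solve a certain linear system.

In Section 2 we collect the definitions. Section 3 contains the whole proof, followed by two consequences. In Section 4, which is not needed for the main theorem, we apply the method to the class $\cK$ studied in \cite{GS13}. Section 5 concludes the paper.

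\section{Preliminary Notions}

The definitions of this section are those used in \cite{GS13}.

\subsection{Coherence}

An event and its indicator are denoted by the same letter. We write $AB$, $A\vee B$ and $A^c$ for conjunction, disjunction and negation, and $A\subseteq B$ for logical implication. For $H\neq\emptyset$, the conditional event $E|H$ is true on $EH$, false on $E^cH$ and void on $H^c$.

Throughout, $\cF_n=\{E_1|H_1,\ldots,E_n|H_n\}$ with $n\geq1$. Families are indexed, so that $\cF_n\cup\{E|H\}$ always has $n+1$ members, and we write $i\in\cS$ when the $i$-th member belongs to the subfamily $\cS$. We set
\[
H_\cS=\bigvee_{i\in\cS}H_i\,,\qquad N_\cS=\bigvee_{i\in\cS}E_i^cH_i\,,
\]
both events being impossible when $\cS$ is empty. Thus $N_\cS$ says that some member of $\cS$ is false, and $N_\cS\subseteq H_\cS$.

Given a real assessment $(p_1,\ldots,p_n)$ on $\cF_n$, a nonempty subfamily $\cS$ and real stakes $s_i$, the random gain is
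\begin{equation}\label{GAIN}
\cG=\sum_{i\in\cS}s_iH_i(E_i-p_i)=\sum_{i\in\cS}s_i\big[(1-p_i)H_i-E_i^cH_i\big]\,.
\end{equation}
Its restriction to $H_\cS$ is denoted by $\cG|H_\cS$.

\begin{definition}\label{COH}
The assessment is \emph{coherent} if $\min\cG|H_\cS\leq0\leq\max\cG|H_\cS$ for all nonempty $\cS\subseteq\cF_n$ and all stakes.
\end{definition}

So an incoherent assessment admits a \emph{Dutch book}: a subfamily $\cS$, with stakes, such that $\cG$ is positive throughout $H_\cS$ or negative throughout $H_\cS$. Restrictions of a coherent assessment are coherent, and a single bet shows that its values lie in $[0,1]$. Moreover
\begin{equation}\label{NEG}
H\big(E^c-(1-z)\big)=-H(E-z)\,,
\end{equation}
so coherence is unaffected if $E|H$, with value $z$, is replaced by $E^c|H$, with value $1-z$.

\subsection{Probabilistic consistency and entailment}

\begin{definition}\label{PC}
The family $\cF_n$ is \emph{p-consistent} if, for all $\alpha_1,\ldots,\alpha_n\in[0,1)$, some coherent assessment on $\cF_n$ satisfies $p_i\geq\alpha_i$ for every $i$.
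\end{definition}

\begin{definition}\label{PE}
A p-consistent family $\cF_n$ \emph{p-entails} $E|H$ if it has a nonempty subfamily $\Gamma$ with the following property. For each $\alpha\in[0,1)$ there are numbers $\alpha_i\in[0,1)$, $i\in\Gamma$, such that every coherent assessment on $\Gamma\cup\{E|H\}$ with $p_i\geq\alpha_i$, $i\in\Gamma$, gives $E|H$ a value $z\geq\alpha$.
\end{definition}

A single premise is identified with the family having it as its only member.

\subsection{Quasi conjunction and inclusion}

\begin{definition}
The \emph{quasi conjunction} of a nonempty finite family $\cS$ is
\[
\cC(\cS)=\bigwedge_{i\in\cS}(E_iH_i\vee H_i^c)\,\Big|\,\bigvee_{i\in\cS}H_i\;=\;N_\cS^c\,|\,H_\cS\,.
\]
\end{definition}

It is true on $H_\cS N_\cS^c$ and false on $N_\cS$.

\begin{definition}\label{GN}
We say that $A|B$ \emph{implies} $E|H$, and write $A|B\subseteq E|H$, if $AB\subseteq EH$ and $E^cH\subseteq A^cB$.
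\end{definition}

\section{Probabilistic Entailment from the Betting Scheme}

We call a nonempty finite family $\cS$ a \emph{conflict} if $H_\cS\subseteq N_\cS$, that is, if $\cC(\cS)$ cannot be true. The next result contains the two remarks made in the Introduction.

\begin{lemma}\label{BET}
Let $\cF$ be any finite nonempty family of conditional events.\\
(a) If the assessment $(1,\ldots,1)$ on $\cF$ is incoherent, then $\cF$ contains a conflict.\\
(b) If $\cS\subseteq\cF$ is a conflict, then $\sum_{i\in\cS}(1-p_i)\geq1$ for every coherent assessment on $\cF$.
\end{lemma}

\begin{proof}
(a) Take a Dutch book, on a subfamily $\cS$. By (\ref{GAIN}) its gain is $-\sum_{i\in\cS}s_iE_i^cH_i$, which is zero outside $N_\cS$. As the gain is nowhere zero on $H_\cS$, we have $H_\cS\subseteq N_\cS$.\\
(b) Take all stakes on $\cS$ equal to $1$. On $H_\cS$ at least one indicator $E_i^cH_i$, $i\in\cS$, equals $1$, while $(1-p_i)H_i\leq1-p_i$ for each $i$. Then (\ref{GAIN}) gives
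\[
0\leq\max\cG|H_\cS\leq\sum_{i\in\cS}(1-p_i)-1\,.\qedhere
\]
\end{proof}

\begin{corollary}\label{CONS}
The following conditions are equivalent: (i) $\cF_n$ is p-consistent; (ii) $\cF_n$ contains no conflict; (iii) $(1,\ldots,1)$ is coherent on $\cF_n$.
\end{corollary}

\begin{proof}
Under (i), some coherent assessment has $p_i\geq1-\frac{1}{2n}$ for every $i$, so Lemma \ref{BET}(b) gives (ii). By Lemma \ref{BET}(a), (ii) implies (iii), and (iii) implies (i) by definition.
\end{proof}

Now let $E|H$ be a further conditional event and let $\cS\subseteq\cF_n$ be possibly empty. The family $\cS\cup\{E^c|H\}$ is a conflict exactly when
\begin{equation}\label{KEY}
H_\cS\vee H\;\subseteq\;N_\cS\vee EH\,.
\end{equation}
Treating $H_\cS$ and $H$ separately, we can write (\ref{KEY}) as
\begin{equation}\label{SPLIT}
H_\cS N_\cS^c\subseteq EH\qquad\mbox{and}\qquad E^cH\subseteq N_\cS\,.
\end{equation}
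For nonempty $\cS$ this is the definition of $\cC(\cS)\subseteq E|H$; for empty $\cS$ it says that $H\subseteq E$. We can now prove the main theorem.

\begin{theorem}[{Gilio and Sanfilippo, \cite[Thm 6]{GS13}}]\label{MAIN}
For a p-consistent family $\cF_n$ and any conditional event $E|H$, the five assertions below are equivalent:\\
1. $\cF_n$ p-entails $E|H$;\\
2. the assessment $(1,\ldots,1,z)$ on $\cF_n\cup\{E|H\}$ is coherent for $z=1$ and for no other $z$;\\
3. the assessment $(1,\ldots,1,0)$ on $\cF_n\cup\{E|H\}$ is incoherent;\\
4. $H\subseteq E$, or $\cC(\cS)\subseteq E|H$ for some nonempty $\cS\subseteq\cF_n$;\\
5. $\cC(\cS)$ p-entails $E|H$ for some nonempty $\cS\subseteq\cF_n$.
\end{theorem}

\begin{proof}
By Corollary \ref{CONS}, $\cF_n$ contains no conflict. As seen above, assertion 4 says that (\ref{KEY}) holds for some possibly empty $\cS\subseteq\cF_n$.

\smallskip\noindent
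$(1.\Rightarrow3.)$ and $(2.\Rightarrow3.)$ If $(1,\ldots,1,0)$ were coherent, assertion 2 would fail, and the restriction to any $\Gamma\cup\{E|H\}$ would violate Definition \ref{PE} for $\alpha=\frac12$.

\smallskip\noindent
$(3.\Rightarrow4.)$ By (\ref{NEG}), the assessment $(1,\ldots,1)$ on $\cF_n\cup\{E^c|H\}$ is incoherent. By Lemma \ref{BET}(a) this family contains a conflict. The conflict is not contained in $\cF_n$, so it has the form $\cS\cup\{E^c|H\}$, and (\ref{KEY}) holds.

\smallskip\noindent
$(4.\Rightarrow1.)$ Let $\cS$ satisfy (\ref{KEY}). By (\ref{NEG}) and Lemma \ref{BET}(b), applied to the conflict $\cS\cup\{E^c|H\}$, every coherent $(p_1,\ldots,p_n,z)$ on $\cF_n\cup\{E|H\}$ satisfies
\begin{equation}\label{BOUND}
z\;\geq\;1-\sum_{i\in\cS}(1-p_i)\,.
\end{equation}
Hence Definition \ref{PE} holds with $\Gamma=\cF_n$ and $\alpha_i=1-\frac{1-\alpha}{n}$.

\smallskip\noindent
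$(4.\Rightarrow2.)$ Let $\cS$ satisfy (\ref{KEY}). By (\ref{BOUND}), no value other than $z=1$ can be coherent. Suppose that $z=1$ is incoherent too. Then Lemma \ref{BET}(a) gives a conflict, necessarily of the form $\cT\cup\{E|H\}$ with $\cT\subseteq\cF_n$; that is,
\begin{equation}\label{OPP}
H_\cT\vee H\;\subseteq\;N_\cT\vee E^cH\,.
\end{equation}
From (\ref{KEY}) we have $E^cH\subseteq N_\cS$, and from (\ref{OPP}) we have $EH\subseteq N_\cT$. So the right-hand sides of (\ref{KEY}) and (\ref{OPP}) both imply $N_\cS\vee N_\cT$, whence
\[
H_{\cS\cup\cT}\vee H\;\subseteq\;N_{\cS\cup\cT}\,.
\]
As $H\neq\emptyset$, the family $\cS\cup\cT$ is nonempty. It is therefore a conflict in $\cF_n$, a contradiction.

\smallskip\noindent
$(4.\Leftrightarrow5.)$ Let $\cS\subseteq\cF_n$ be nonempty. Since $\cS$ is not a conflict, $\cC(\cS)$ can be true. The family $\{\cC(\cS)\}$, whose quasi conjunction is $\cC(\cS)$ itself, is then p-consistent by Corollary \ref{CONS}. Applying to this family the equivalence of 1 and 4, already proved, we see that $\cC(\cS)$ p-entails $E|H$ if and only if $H\subseteq E$ or $\cC(\cS)\subseteq E|H$. As $n\geq1$, this holds for some nonempty $\cS$ exactly when assertion 4 holds.
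\end{proof}

The QAND rule (\cite[Thm 5]{GS13}), which is an ingredient of the original proof, now becomes a special case.

\begin{corollary}
If $\cF_n$ is p-consistent and $\cS\subseteq\cF_n$ is nonempty, then both $\cS$ and $\cF_n$ p-entail $\cC(\cS)$.
\end{corollary}

\begin{proof}
Both families are p-consistent and satisfy assertion 4 of Theorem \ref{MAIN} with $E|H=\cC(\cS)$.
\end{proof}

We also obtain the alternative theorem \cite[Thm 8]{GS13}.

\begin{theorem}
Let $\cF_n$ be p-consistent, and let $Z$ be the set of values $z$ such that $(1,\ldots,1,z)$ is coherent on $\cF_n\cup\{E|H\}$. Then $Z$ is $\{1\}$, or $\{0\}$, or $[0,1]$.
\end{theorem}

\begin{proof}
Suppose that some $z\in[0,1]$ is not in $Z$, and take a Dutch book against $(1,\ldots,1,z)$. By Corollary \ref{CONS} it involves $E|H$; let $\cS\cup\{E|H\}$ be its family and $s$ the stake on $E|H$. On the event $(H_\cS\vee H)N_\cS^c$ the gain equals $sH(E-z)$ and has a constant strict sign. Now $H(E-z)$ can be positive only on $EH$ and negative only on $E^cH$. So that event implies $EH$, or it implies $E^cH$; in other words, (\ref{KEY}) holds for $E|H$ or for $E^c|H$. By Theorem \ref{MAIN} and (\ref{NEG}), $Z=\{1\}$ in the first case and $Z=\{0\}$ in the second.
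\end{proof}

\section{The class $\cK$}

Following \cite{GS13}, let $\cK$ be the class of the nonempty $\cS\subseteq\cF_n$ such that $\cC(\cS)\subseteq E|H$. In that paper its greatest element is computed by solving a sequence of linear systems. Condition (\ref{KEY}) leads to a procedure with logical tests only, which is a form of the tolerance test of Goldszmidt and Pearl (\cite{GP91}).

\begin{algorithm}\label{ALG}
The input is the pair $(\cF_n,E|H)$.
\begin{enumerate}
\item Set $\cS=\cF_n$.
\item As long as $H_i\nsubseteq N_\cS\vee EH$ for some $i\in\cS$, remove one such member from $\cS$.
\item Return the remaining family, denoted by $\cS^*$.
\end{enumerate}
\end{algorithm}

The procedure ends after at most $n$ removals. The next result, which should be compared with \cite[Thms 10, 12, 13]{GS13}, does not assume p-consistency.

\begin{theorem}
For every pair $(\cF_n,E|H)$ the class $\cK$ is closed under unions. It is nonempty if and only if $\cS^*\neq\emptyset$ and $E^cH\subseteq N_{\cS^*}$, and in that case $\cS^*$ is its greatest element.
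\end{theorem}

\begin{proof}
Taking the disjunction of the inclusions (\ref{KEY}) for two subfamilies gives (\ref{KEY}) for their union. When Algorithm \ref{ALG} stops, the first condition in (\ref{SPLIT}) holds for $\cS^*$. Hence $\cS^*\in\cK$ as soon as $\cS^*\neq\emptyset$ and $E^cH\subseteq N_{\cS^*}$. Conversely, let $\cT\in\cK$. While $\cT\subseteq\cS$, each $i\in\cT$ satisfies $H_i\subseteq N_\cT\vee EH\subseteq N_\cS\vee EH$ and cannot be removed. Thus $\cT\subseteq\cS^*$, so that $\cS^*\neq\emptyset$ and $E^cH\subseteq N_\cT\subseteq N_{\cS^*}$.
\end{proof}

\begin{example}
We revisit \cite[Example 2]{GS13}, where $A,B,C,D$ are logically independent, the conclusion is $C|A$ and
\[
\cF_5=\{C|B,\;B|A,\;A|(A\vee B),\;B|(A\vee B),\;D|A^c\}\,.
\]
At the start $N_\cS\vee AC=A\vee B\vee D^c$, so $D|A^c$ is removed. Then $N_\cS\vee AC=A\vee B$ and the procedure stops. Since $AC^c\subseteq BC^c\vee AB^c\subseteq N_{\cS^*}$, the first four premises form the greatest element of $\cK$.
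\end{example}

\section{Conclusions}

We have derived the theorem of Gilio and Sanfilippo, under its original hypotheses, from the definitions alone. For a finite p-consistent family, any Dutch book against $(1,\ldots,1,0)$ exhibits the subfamily required in assertion 4, or shows that $H\subseteq E$. Unit stakes on that subfamily and on the negated conclusion give Adams' bound (\ref{BOUND}), and hence p-entailment. Coherence of $(1,\ldots,1,1)$ follows by joining two conflicts, which replaces the extension theorem. Finally, assertion 5 reduces to the case of one premise, so that neither the QAND rule nor transitivity has to be established in advance.

\begin{thebibliography}{99}

\bibitem{Adams66} E.W. Adams, Probability and the logic of conditionals, in: J. Hintikka, P. Suppes (Eds.), Aspects of Inductive Logic, North-Holland, Amsterdam, 1966, pp. 265--316.

\bibitem{Adams75} E.W. Adams, The Logic of Conditionals, Reidel, Dordrecht, 1975.

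\bibitem{BGLS02} V. Biazzo, A. Gilio, T. Lukasiewicz, G. Sanfilippo, Probabilistic logic under coherence, model-theoretic probabilistic logic, and default reasoning in System P, J. Appl. Non-Classical Logics 12 (2002) 189--213.

\bibitem{CS02} G. Coletti, R. Scozzafava, Probabilistic Logic in a Coherent Setting, Kluwer, Dordrecht, 2002.

\bibitem{CSV02} G. Coletti, R. Scozzafava, B. Vantaggi, Default logic in a coherent setting, arXiv:math/0207165, 2002.

\bibitem{DES09} J.M. Dickey, M.L. Eaton, W.D. Sudderth, De Finetti coherence and logical consistency, Notre Dame J. Formal Logic 50 (2009) 133--139.

\bibitem{DP94} D. Dubois, H. Prade, Conditional objects as nonmonotonic consequence relationships, IEEE Trans. Syst. Man Cybern. 24 (1994) 1724--1740.

\bibitem{Gilio02} A. Gilio, Probabilistic reasoning under coherence in System P, Ann. Math. Artif. Intell. 34 (2002) 5--34.

\bibitem{GOPS23} A. Gilio, D.E. Over, N. Pfeifer, G. Sanfilippo, On trivalent logics, compound conditionals, and probabilistic deduction theorems, arXiv:2303.10268, 2023.

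\bibitem{GS10} A. Gilio, G. Sanfilippo, Quasi conjunction and p-entailment in nonmonotonic reasoning, in: Proc. SMPS 2010, Advances in Intelligent and Soft Computing 77, Springer, 2010, pp. 321--328.

\bibitem{GS13} A. Gilio, G. Sanfilippo, Probabilistic entailment in the setting of coherence: The role of quasi conjunction and inclusion relation, Int. J. Approx. Reason. 54 (2013) 513--525; arXiv:1301.0958.

\bibitem{GS19} A. Gilio, G. Sanfilippo, Generalized logical operations among conditional events, Appl. Intell. 49 (2019) 79--102; arXiv:1804.10447.

\bibitem{GP91} M. Goldszmidt, J. Pearl, On the consistency of defeasible databases, Artif. Intell. 52 (1991) 121--149.

\bibitem{GN88} I.R. Goodman, H.T. Nguyen, Conditional objects and the modeling of uncertainties, in: M.M. Gupta, T. Yamakawa (Eds.), Fuzzy Computing, North-Holland, Amsterdam, 1988, pp. 119--138.

\end{thebibliography}
\end{document}
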